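# A Coupling Proof of the Continuity of Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the continuity theorem of Lockett and Miikkulainen: an evolutionary algorithm with sample-convergent selection, masked crossover, and continuous mutation is continuous in total variation. The algorithm is run on nearby inputs with the same random numbers. The children then converge almost surely, and bounded convergence finishes the proof. The original intermediate theorems on recombination and convolution are not needed, and the hypothesis on selection is weakened. The result is applied to proportional and tournament selection. The published converse is shown to be false as stated, and a corrected version is derived from the same theorem.

**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Probabilistic algorithms; G.1.6 [**Numerical Analysis**]: Optimization

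**Keywords**

Evolutionary algorithms, continuity, coupling, total variation, sample convergence

## 1. INTRODUCTION AND MOTIVATION

An evolutionary algorithm that is run on an approximate fitness function should behave much as it would on the true one. Lockett and Miikkulainen [8] made this expectation precise by regarding optimizers as measure-valued maps and asking where these maps are continuous. Their analysis culminates in their Corollary 8.5, which is taken here as the main theorem: *with masked crossover, sample-convergent selection and continuous mutation make the whole algorithm continuous.*

The original proof tracks the distribution of the child. It enumerates all possible children in an order independent of the input, proves that their locations converge, and uses a product formula for their masses [8, Theorem 8.4]. A separate estimate then carries this information through mutation [8, Theorem 8.2]. The framework is also developed in Lockett's dissertation and monograph [6, 7]; the comparisons made here are with the proof printed in [8].

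The proof below tracks a single random child and never computes its distribution. Crossover, the longest part of the original argument, enters only through the fact that copying coordinates is a continuous operation. No result of [8] is assumed.

The coupling itself is classical. It is the quantile construction used for Skorokhod's representation theorem [1]. Cerf [3, Section 5] used shared random inputs to couple genetic algorithms started from different populations, and Borghi [2, Section 3] used them to prove propagation of chaos. The broader principle that a kernel continuous in total variation turns weak convergence into norm convergence appears in filtering theory, where Kara, Saldi, and Yüksel obtain it from a uniform convergence lemma [5, Lemma 1 and Section 3.1]. The contribution of this paper is to show that the elementary coupling proves the whole continuity theorem without any such lemma.

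Sections 2 and 3 give the definitions, and Section 4.2 contains the proof. The remaining sections treat the companion results of [8], including its description of optimizer space and its converse.

## 2. OPTIMIZER SPACE

Let $X$ be a metric space with its Borel $\sigma$-algebra, as in [8, Section 8]. A *trajectory* $t$ is a finite sequence in $X$, and $t\cup x$ is $t$ with $x$ appended. An *objective* is a function $f:X\to\mathbb R$. Finite signed measures on $X$ carry the total variation norm $\|\mu\|=\sup_A|\mu(A)|$.

Let $\mathcal{MF}$ be the set of maps $\mathcal G$ that assign a finite signed measure $\mathcal G[t,f]$ to each pair $(t,f)$ and satisfy $\|\mathcal G\|=\sup_{t,f}\|\mathcal G[t,f]\|<\infty$. The *stochastic optimizers* are the members whose values are probability measures; they form the set $\mathcal{PF}$. The structural result of [8, Theorem 5.1 and Proposition 5.2] holds on any measurable space.

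PROPOSITION 2.1. *$\mathcal{MF}$ is a normed vector space in which $\mathcal{PF}$ is closed and convex.*

PROOF. Viewed as functions $(t,f,A)\mapsto\mathcal G[t,f](A)$, the members of $\mathcal{MF}$ form a linear space of bounded real functions with the supremum norm. Evaluations are linear and continuous. Hence the conditions $\mathcal G[t,f](A)\ge0$ and $\mathcal G[t,f](X)=1$ present $\mathcal{PF}$ as an intersection of closed convex sets. □

Optimizers are composed by *convolution*,

$$(\mathcal F\star\mathcal G)[t,f](A)=\int_X\mathcal G[t\cup x,f](A)\;\mathcal F[t,f](dx),$$

which is defined when the integrands are measurable.

## 3. EVOLUTIONARY ALGORITHMS

### 3.1 The Three Stages

An algorithm $\mathcal E$ of order $r$, written in [8] as a convolution of selection, recombination, and mutation, produces its next point as follows.

1. Independent parents $Y_i\sim\mathcal S_i[t,f]$ are drawn for $1\le i\le r$. Each *selection rule* $\mathcal S_i\in\mathcal{PF}$ is concentrated on the entries of $t$.
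2. A *crossover rule* forms a random child $C$ from the parents, without using $f$.
3. The output is drawn from $\mathcal V[t\cup C,f]$. The *mutation operator* $\mathcal V\in\mathcal{PF}$ does not depend on $f$.

Thus

$$\mathcal E[t,f](A)=\mathbb E\big[\mathcal V[t\cup C,f](A)\big].\tag{1}$$

When the parents are instead given laws $\boldsymbol\mu=(\mu_1,\dots,\mu_r)$, the measure on the right is denoted by $\mathcal E^{\boldsymbol\mu}[t,f]$. The further restrictions that [8] places on these operators will not be needed.

### 3.2 Masked Crossover

*Definition 1.* Let $X=\Lambda^d$ with the product topology. A crossover rule is *masked* if $C=c_M(Y_1,\dots,Y_r)$, where the mask $M\in\{1,\dots,r\}^d$ has a fixed law and is independent of the parents, and $c_M$ copies coordinate $\ell$ from parent number $M_\ell$.

Each map $c_m:X^r\to X$ is continuous. The case $r=d=1$ covers algorithms without crossover on any metric space. The mask law may also depend on the population slot being filled, since that slot is determined by the length of $t$, which is eventually constant in every limit below.

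## 4. CONTINUITY OF OPTIMIZERS

### 4.1 What Is Required to Converge?

Trajectories converge, $t_n\to t$, when their lengths eventually agree and their entries converge. Objectives converge pointwise. A sequence $(t_n,f_n)\to(t,f)$ will be called an *approach* to $(t,f)$. There are three *modes* of approach: *in objectives* ($t_n=t$), *in trajectories* ($f_n=f$), and *joint* (no restriction).

*Definition 2.* $\mathcal G\in\mathcal{MF}$ is *continuous* at $(t,f)$ in a given mode if $\|\mathcal G[t_n,f_n]-\mathcal G[t,f]\|\to0$ along every approach in that mode.

*Definition 3.* Measures $\mu_n$ converge *termwise* to $\mu$ if, for some $L$ and all large $n$,

$$\mu_n=\sum_{j=1}^Lp_n^j\,\delta_{u_n^j},\qquad \mu=\sum_{j=1}^Lp^j\,\delta_{u^j},\qquad p_n^j\to p^j,\quad u_n^j\to u^j.\tag{2}$$

For probability measures the weights are taken to be nonnegative. An optimizer $\mathcal G$ is *sample-convergent* at $(t,f)$ in a given mode if $\mathcal G[t_n,f_n]\to\mathcal G[t,f]$ termwise along every approach in that mode, with the $u^j$ distinct and the $p^j$ nonzero.

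This is [8, Definition 13], with atoms listed once each as in [8, Equation 32]. For probability measures, allowing repeated entries in that definition changes nothing. Indeed, keep one list position for each distinct limit point. The mass of the kept points tends to one, while the mass at each discarded point has a positive limit. Each discarded point therefore eventually equals a kept one.

Termwise convergence is weaker than sample convergence, since it allows atoms to merge and weights to vanish.

### 4.2 Continuity of Evolutionary Algorithms

The last sentence of the following theorem is [8, Corollary 8.5], together with its joint version.

THEOREM 4.1. *Fix a mode. Let $\mathcal E$ use masked crossover, and let $\mathcal V$ be continuous at $(t\cup x,f)$ for every $x$ obtainable by that crossover from entries of $t$. Suppose that, along an approach to $(t,f)$, each $\mathcal S_i[t_n,f_n]$ converges termwise to a probability measure $\mu_i$ on the entries of $t$. Then*

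$$\|\mathcal E[t_n,f_n]-\mathcal E^{\boldsymbol\mu}[t,f]\|\to0.$$

*In particular, if the selection rules are sample-convergent at $(t,f)$, then $\mathcal E$ is continuous at $(t,f)$.*

PROOF. Write $\mathcal S_i[t_n,f_n]=\sum_jp_{i,n}^j\delta_{u_{i,n}^j}$ as in (2), and let the index $n=\infty$ refer to $\mu_i$. Independently draw one mask $M$ and uniform numbers $U_1,\dots,U_r\in[0,1)$. For each $i$ and $n$, cut $[0,1)$ into consecutive intervals of lengths $p_{i,n}^1,p_{i,n}^2,\dots$, and set $Y_{i,n}=u_{i,n}^j$ when $U_i$ falls in the $j$th interval. For each $n$ these parents are independent and have the required laws. Let $C_n=c_M(Y_{1,n},\dots,Y_{r,n})$.

The cut points converge, and almost surely no $U_i$ is a limiting cut point. Then $U_i$ picks the same index $j$ for all large $n$ as for $n=\infty$. Hence $Y_{i,n}\to Y_{i,\infty}$, and so $C_n\to C_\infty$. (For an approach in objectives, the parents lie among the finitely many entries of $t$, so $C_n=C_\infty$ eventually.) The hypothesis on $\mathcal V$ now gives

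$$D_n:=\big\|\mathcal V[t_n\cup C_n,f_n]-\mathcal V[t\cup C_\infty,f]\big\|\to0\quad\text{almost surely.}$$

Each $D_n$ is a random variable with finitely many values, all in $[0,1]$. By (1) and bounded convergence,

$$\|\mathcal E[t_n,f_n]-\mathcal E^{\boldsymbol\mu}[t,f]\|\le\mathbb E D_n\to0.$$

For the last assertion, take $\mu_i=\mathcal S_i[t,f]$. □

Avoiding the distribution of the child also avoids a gap in the original argument, because crossover need not preserve sample convergence. In $\mathbb R^2$, select two parents uniformly from $t_n=((0,0),(1/n,1))$ and use a uniformly random mask. Selection is sample-convergent at the limiting trajectory. However, the law of the child has four atoms for every $n$ and only two in the limit, contrary to [8, Theorem 8.4]. The coupling is unaffected when children merge in this way.

### 4.3 Other Crossover Rules and Convolutions

The next two results are not needed for the main theorem. They complete the account of the general continuity statements in [8]. The first contains [8, Corollary 8.3].

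PROPOSITION 4.2. *For any crossover rule and any objectives $f,f'$,*

$$\|\mathcal E[t,f]-\mathcal E[t,f']\|\le\sum_{i=1}^r\|\mathcal S_i[t,f]-\mathcal S_i[t,f']\|.$$

*Hence $\mathcal E$ is continuous in objectives wherever its selection rules are sample-convergent in objectives.*

PROOF. Given the parents, the probability that the output lies in $A$ is a number in $[0,1]$ that does not depend on the objective. Replacing the law of one parent changes the mean of this number by at most the distance between the two laws. Replacing all $r$ laws in turn gives the inequality. Finally, on the finite set of entries of $t$, termwise convergence implies norm convergence. □

The second result covers [8, Theorems 8.1 and 8.2]. Part (b) uses the same finite expansion as that paper.

PROPOSITION 4.3. *Fix a mode. Let $\mathcal F,\mathcal G\in\mathcal{MF}$, with $\mathcal G$ continuous at $(t\cup x,f)$ for $|\mathcal F[t,f]|$-almost every $x$. Then $\mathcal F\star\mathcal G$ is continuous at $(t,f)$ if either*

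*(a) $\mathcal F$ is continuous at $(t,f)$, or*

*(b) $\mathcal F$ is sample-convergent at $(t,f)$ and, if the mode is objectives, its atoms are eventually stationary along each approach.*

PROOF. Put $\alpha_n=\mathcal F[t_n,f_n]$ and $\beta_n(x)=\mathcal G[t_n\cup x,f_n]$, and define $\alpha,\beta$ likewise at $(t,f)$. In case (a), the difference of the two convolutions on any Borel set $A_n$ is

$$\int\beta_n(x)(A_n)\,(\alpha_n-\alpha)(dx)+\int\big(\beta_n(x)-\beta(x)\big)(A_n)\,\alpha(dx).$$

The first term has absolute value at most $2\|\mathcal G\|\,\|\alpha_n-\alpha\|$, and the second tends to zero by bounded convergence. Since the $A_n$ are arbitrary, the convergence is in norm. In case (b), the convolution is $\sum_jp_n^j\beta_n(u_n^j)$, and each term converges in norm. □

The proviso in (b) holds for every selection rule. It is absent from [8, Theorem 8.2] but cannot be dropped. On $\mathbb R$, take $\mathcal F[t,f]=\delta_{f(0)}$ and $\mathcal G[t\cup x,f]=\delta_x$. These satisfy the other hypotheses, yet their convolution $\delta_{f(0)}$ is discontinuous in objectives.

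## 5. GENETIC ALGORITHMS

In this section crossover is masked, and $x^1,\dots,x^K$ denotes the last complete population in $t$. The usual mutation operators meet the hypothesis of Theorem 4.1 in every mode. On a discrete space this is automatic. For Gaussian mutation with a fixed nonsingular covariance, it follows from Scheffé's theorem that pointwise convergence of probability densities to a probability density implies convergence in total variation [1].

### 5.1 Proportional Selection

*Proportional selection* picks $x^k$ with probability proportional to $g(t,f(x^k))$, for a given function $g$.

COROLLARY 5.1. *Let $\mathcal E$ use proportional selection, with $g$ positive and continuous near each $(t,f(x^k))$. Let $\mathcal V$ be as in Theorem 4.1 for the mode in question. Then $\mathcal E$ is continuous at $(t,f)$*

- *in objectives, for every $f$;*
- *in trajectories, if $f$ is continuous at $x^1,\dots,x^K$;*
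- *jointly, if $X$ is discrete.*

PROOF. Let $x_n^1,\dots,x_n^K$ be the last population of $t_n$. In each case $x_n^k\to x^k$ and $f_n(x_n^k)\to f(x^k)$. The normalized weights therefore converge, so selection converges termwise and Theorem 4.1 applies. □

Taking $X=\{0,1\}^d$, $f<0$, and $g(t,y)=|y|$ gives the joint continuity of the simple genetic algorithm [8, Corollary 8.7].

The statement about trajectories does not extend to all pointwise limits of continuous functions, although [8, Theorem 8.6] asserts sample convergence for that class. For $f=1_{(0,\infty)}$, $g(t,y)=e^{-y}$, and $t_n=(1/n,1)$, the first member has weight $1/2$ for every $n$ but weight $e/(e+1)$ in the limit.

### 5.2 When Does Discontinuity Survive?

*Definition 4.* A selection rule is *sample-divergent* at $(t,f)$ in a given mode if it meets the requirements of sample convergence, except that the weights in (2) fail to converge to the $p^j$ along some approach.

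This is [8, Definition 14] as it is used in the proofs there. Corollary 8.10 of that paper states that sample-divergent selection, masked crossover, and continuous mutation yield a discontinuous algorithm. That statement is false, because crossover can erase a jump in selection.

For a counterexample, let $X=\{0,1\}^2$ and $K=4$. Use the fixed mask $(1,2)$ and flip each bit independently with probability $1/4$. Select both parents uniformly from the population if $f(x^1)\le f(x^2)$, and with weights $(\frac13,\frac16,\frac16,\frac13)$ otherwise. At $t=(00,01,10,11)$ and $f=0$, the objectives $f_n=1_{\{00\}}/n$ show that selection is sample-divergent. Yet each bit of a parent is unbiased under both sets of weights, and the child takes its two bits from independent parents. The child is thus uniform for every objective, and $\mathcal E[t,\cdot]$ is constant.

A converse holds when neither crossover nor mutation loses information in this way.

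*Definition 5.* $\mathcal V$ is *injective at $t$* if the map $\nu\mapsto\sum_x\nu(\{x\})\,\mathcal V[t\cup x,f]$ is one-to-one on finitely supported probability measures.

Gaussian mutation with fixed covariance is injective, because it multiplies characteristic functions by a function without zeros. Bitwise mutation at rate $p\ne1/2$ is injective, because its matrix is a tensor power of a $2\times2$ matrix with determinant $1-2p$.

The next proof uses the triangular action of crossover on marginals. This idea goes back to Geiringer [4], and Vose and Wright [10] used a Walsh-basis form of it to invert the simple genetic algorithm.

THEOREM 5.2. *Fix a mode. Suppose all parents are drawn by one rule $\mathcal S$ that is sample-divergent at $(t,f)$, and that with positive probability the mask takes every coordinate from the same parent. If $\mathcal V$ is as in Theorem 4.1 and is injective at $t$, then $\mathcal E$ is discontinuous at $(t,f)$.*

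PROOF. The weight vectors lie in a compact simplex. After passing to a subsequence, there is therefore an approach along which $\mathcal S[t_n,f_n]$ converges termwise to a law $\nu\ne\mu:=\mathcal S[t,f]$ on the entries of $t$. By Theorem 4.1, $\mathcal E[t_n,f_n]\to\mathcal E^{(\nu,\dots,\nu)}[t,f]$. By injectivity, it suffices to show that $\mu$ and $\nu$ give different laws for the child.

Choose a minimal set $I$ of coordinates on which the marginals $\mu_I$ and $\nu_I$ differ. A mask that is not constant on $I$ splits $I$ into proper subsets copied from independent parents. By minimality, it gives the child the same $I$-marginal under $\mu$ and $\nu$. A mask that is constant on $I$ gives the marginals $\mu_I$ and $\nu_I$ respectively. The child's two $I$-marginals thus differ by $a(\mu_I-\nu_I)\ne0$, where $a>0$ is the probability that $M$ is constant on $I$. □

### 5.3 Tournament Selection

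Order the population by increasing fitness, breaking ties by position, and let $R_k$ be the number of members ahead of $x^k$. *Tournament selection* in the sense of [8] picks $x^k$ with probability proportional to $(1-q)^{R_k}$. The trajectory is *ambivalent* for $f$ if two distinct points of the population have equal fitness.

The following theorem corresponds to [8, Theorems 8.12 and 8.13] and needs no condition on the mask. The value $q=0$, permitted there, makes selection independent of $f$ and must be excluded.

THEOREM 5.3. *Let all parents be drawn by tournament selection with $0<q<1$. If $t$ is not ambivalent for $f$, then selection is sample-convergent and $\mathcal E$ is continuous in objectives at $(t,f)$. If $t$ is ambivalent, then selection is sample-divergent in objectives at $(t,f)$, and $\mathcal E$ is discontinuous in objectives there whenever $\mathcal V$ is injective at $t$.*

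PROOF. Without ambivalence, $f_n\to f$ eventually preserves the order of the finite population. Selection and $\mathcal E$ are then eventually equal to their values at $(t,f)$.

Otherwise, take population members $y\ne z$ with $f(y)=f(z)$, and a coordinate $\ell$ with $y_\ell\ne z_\ell$. Put $B=\{x:x_\ell=z_\ell\}$ and $f_n^\pm=f\pm1_B/n$. For large $n$, each sign gives an ordering independent of $n$. Passing from $f_n^+$ to $f_n^-$ only moves members of $B$ ahead of members outside $B$, and it moves $z$ ahead of $y$. The probability of selecting from $B$ therefore strictly increases. The atoms do not move, so selection is sample-divergent.

The child lies in $B$ exactly when parent $M_\ell$ does, so the two laws of the child also differ. If $\mathcal V$ is injective, then $\mathcal E[t,f_n^+]$ and $\mathcal E[t,f_n^-]$ are eventually two different fixed measures. They cannot both converge to $\mathcal E[t,f]$. □

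## 6. DISCUSSION AND FUTURE WORK

The simplification comes from the choice of what to carry through the algorithm. Convergence of atoms and their masses has to be re-established after recombination, and it can fail there. Almost sure convergence of the parents passes through any continuous map. Theorem 4.1 also identifies the limit when selection converges to the wrong law, so the converse needs no second analytic estimate.

Like the results of [8], those above concern one step of an algorithm. Guarantees for surrogate fitness functions over long runs would require control of how these errors accumulate and, for rank-based selection, of how often near ties occur. Malo et al. [9] meet a related obstacle, handling rules with hard thresholds through smoothed versions. Proposition 4.2 may be a useful starting point for such estimates.

## 7. CONCLUSION

The continuity theorem for evolutionary algorithms follows at full strength from one coupling and one application of bounded convergence. Its converse requires additional hypotheses, and under the ones given here it is a short consequence of the same theorem.
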